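# When the Bill Is Also a Risk: A Complexity Dichotomy for Risk-Averse Pandora's Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify Pandora's box for a searcher who is risk averse about her net payoff, the selected prize minus all inspection costs. The classification covers rank-dependent preferences with concave utility and bounded nonincreasing rank weights, under smoothness and computability conditions. This class contains the standard expected utilities and Conditional Value-at-Risk (CVaR). Under expected utility with constant absolute risk aversion, an index rule is known to be optimal. We prove that for every other fixed preference in the class, computing the optimal value to polynomially many bits is PSPACE-hard, even with independent prizes that take at most five values. It is also NP-hard to decide whether to open any box at all, so the gain from search has no multiplicative approximation unless P = NP. For CVaR at any fixed rational level $\alpha\in(0,1)$, this decision is PSPACE-complete, although the problem has an index solution when costs are kept outside the risk measure. Additive approximation remains possible: CVaR with prizes in $[0,1]$ has a polynomial-time additive approximation scheme, but no fully polynomial one unless P = NP.

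## 1 Introduction

Pandora's box has a complete solution when the searcher is risk neutral: one index per box determines both the order of inspection and the time to stop (Weitzman, 1979). Weitzman listed risk aversion among the features that his model leaves out. Ji (2026) recently showed that an index solution survives when the selected prize is evaluated by CVaR and the inspection costs are charged in expectation. The total bill, however, is random even when every box has a fixed price, and it tends to be large when the search has gone badly. A firm that pays for its trials and collects their returns in one account cares about the risk of the difference. We determine the risk attitudes for which this problem is tractable.

For exact optimization, the answer is a dichotomy. Fix any preference in the class of Definition 1, which includes logarithmic, power and loss-averse utilities as well as CVaR. If it is expected utility with constant absolute risk aversion (CARA), an index rule is optimal. Otherwise the problem is PSPACE-hard. The preference is not part of the input, and it may be arbitrarily close to risk neutrality. For non-CARA expected utility and for CVaR, it follows that optimal policies have no polynomial-size descriptions unless $\mathrm{PSPACE}=\mathrm{NP}^{\#\mathrm P}$.

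For multiplicative approximation, the dividing line is the same. Under every non-CARA preference in the class, it is NP-hard to tell whether searching is better than not searching, and under CVaR it is PSPACE-complete. These reductions use numbers with polynomially many bits. At coarser precision the situation improves for CVaR with prizes in $[0,1]$: every constant additive error is achievable in polynomial time, while inverse-polynomial error is NP-hard.

The proofs rest on one observation. When risk aversion is not constant, money already spent changes the effective price of the next box. We construct boxes whose first-order costs and benefits cancel. What remains at second order is a risk-neutral search problem in which prices drift linearly with past spending. We can choose the size of each drift, but the preference dictates its sign, so we prove the drifting problem PSPACE-hard for both signs. Rank dependence is handled by placing the hard instance behind a rare event, where the preference acts as a kinked expected utility.

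### 1.1 Related Work

**Risk-averse search.** The closest work is Ji (2026), whose treatment of costs prompted our question. The tractable side of the dichotomy is known: Denardo, Park and Rothblum (2007) give index policies for bandits with exponential utility. We include a short proof that adapts the amortization of Kleinberg, Waggoner and Weyl (2016). Exponential utility is also singled out by time consistency (Kupper and Schachermayer, 2009) and by compatibility with Bellman recursion (Marthe, Garivier and Vernade, 2023). Those characterizations do not exclude efficient algorithms for a particular problem.

**Limits of Pandora's rule.** Olszewski and Weber (2015) and Choi (2026) study which functions of the discovered prizes admit index rules when costs enter additively. Nonobligatory inspection is NP-complete (Fu, Li and Liu, 2023; Beyhaghi and Cai, 2023). Berger et al. (2023) and Amanatidis et al. (2024) obtain hardness when costs depend on the opened set or on time. We keep Weitzman's boxes and change only the risk attitude. We know of no earlier hardness result in that setting.

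**Accumulated costs in dynamic programs.** Bäuerle and Ott (2011) optimize CVaR by adding accumulated cost to the state. Haase and Kiefer (2015) prove PSPACE-hardness of budget objectives in acyclic Markov decision processes. We borrow their idea of storing a subset-sum game in the accumulated cost, with chance as the opponent. In their model the transition graph enforces the rules of the game. In ours, boxes can be opened in any order and their costs are deterministic, so both the order of play and the recording of chance moves must come from incentives. Our additive scheme is an application of Fu, Li and Xu (2018).

### 1.2 Organization

Section 2 defines the class of preferences. Section 3 proves the dichotomy. Section 4 treats approximation, first multiplicative and then additive.

## 2 Preference Convention and Notation

Write $x_+=\max\{x,0\}$, $x_-=(-x)_+$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. A random wealth $Y$ with quantile function $Q_Y$ is evaluated by the rank-dependent functional (Quiggin, 1982)

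$$R(Y)=\int_0^1\varphi(p)\,u(Q_Y(p))\,dp. \tag{1}$$

**Definition 1 (Regular preference).** The pair $(u,\varphi)$ is *regular* if the following hold.

1. The utility $u$ is concave and strictly increasing on an interval $I=(\underline w,\infty)$, where $\underline w\ge-\infty$. It is $C^3$ outside a set that has finitely many points in each compact subinterval. The remaining points are called *smooth*.
2. The weight $\varphi:[0,1]\to[0,\infty)$ is nonincreasing and has integral one. Both $\varphi(0)-\varphi(p)$ and $\varphi(1-p)-\varphi(1)$ are $O(p)$.
3. The numbers $\varphi(0)$, $\varphi(1)$ and $u(y)$, for rational $y$ in any fixed compact subinterval of $I$, can be computed to $k$ bits in time polynomial in $k$ and the length of $y$.

The preference is *CARA* if $\varphi\equiv1$ and $u$ is a positive affine transform of $y$, or of $-e^{-\theta y}$ for some $\theta>0$.

The choice $\varphi\equiv1$ gives expected utility. The choice $u(y)=y$ and $\varphi=\alpha^{-1}\mathbf 1_{[0,\alpha]}$ gives $\operatorname{CVaR}_\alpha$, where $\alpha\in(0,1)$ is always a fixed rational. By Rockafellar and Uryasev (2000),

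$$\alpha\operatorname{CVaR}_\alpha(Y)=\max_t\ \{\mathbb E[Y\wedge t]-(1-\alpha)t\}, \tag{2}$$

and $t=Q_Y(\alpha)$ attains the maximum. The functional $R$ is monotone and is convex in the law of $Y$. Since the quantile coupling minimizes $L^1$ distance,

$$|R(Y)-R(Y')|\le\varphi(0)\,\mathbb E|u(Y)-u(Y')|. \tag{3}$$

Our reductions choose small or large parameters one after another. The constants in $O(\cdot)$, and the reciprocals of those in $\Omega(\cdot)$, do not depend on the parameter being chosen. They are at most $2^{\mathrm{poly}}$ in the size of the data fixed earlier, so polynomially many bits suffice for each parameter. First and second derivatives at fixed smooth points are computed by finite differences. Real quantities are rounded to polynomially many bits, which is harmless by (3).

## 3 Risk-Averse Pandora's Box

**Setup.** An instance consists of an initial wealth $w$ and $n$ boxes. Box $i$ has a cost $c_i>0$ and a prize $X_i\ge0$. Prizes are independent and finitely supported, and all data are rational. A policy opens boxes adaptively and may stop at any time. If it opens the set $S$, its final wealth is

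$$Y=w+\max_{i\in S}X_i-\sum_{i\in S}c_i,$$

where the empty maximum is zero. All attainable wealth levels must lie in $I$.

**Risk-averse formulation.** Let $\mathrm{OPT}$ be the largest value of $R(Y)$ over policies. By convexity, deterministic policies suffice. The *gain* of a policy is $R(Y)-u(w)$. Let $G$ be the largest gain of a deterministic policy that opens at least one box, so that

$$\mathrm{OPT}=u(w)+G_+.$$

We write $\mathrm{OPT}_v$ and $G_v$ for these quantities under expected utility $v$.

Under expected utility, the *one-step gain* of a box in a given state is the expected utility of opening it and then stopping, minus the utility of stopping now. By telescoping, the gain of a policy is the expected sum of its one-step gains.

**Remark 1 (Where the costs go).** Ji (2026) maximizes the CVaR of the prize minus the expected cost. Fixing $t$ in (2) then caps every prize at the same level. In our formulation the cap on the prize rises with the amount already spent. Ji also requires that some box be opened. Adding an empty box of negligible cost transfers our hardness results for $\mathrm{OPT}$ to that convention.

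### 3.1 Main Result: An Index Rule or PSPACE-Hardness

**Theorem 1 (Dichotomy).** *Fix a regular preference.*

*(a) If it is CARA with coefficient $\theta>0$, define $\sigma_i$ by*

$$\mathbb E\exp\big(-\theta[(X_i-\sigma_i)_+-c_i]\big)=1.$$

*In the linear case, define $\sigma_i$ by $\mathbb E(X_i-\sigma_i)_+=c_i$. It is optimal to open boxes in decreasing order of $\sigma_i$ until the best prize in hand, initially zero, is at least every remaining index.*

*(b) If it is not CARA, then computing $\mathrm{OPT}$ within $2^{-k}$, with $k$ given in unary, is PSPACE-hard. This holds when each prize takes at most five values and all wealth levels lie in a compact subinterval of $I$ that depends only on the preference.*

*(c) The computation in (b) can be done in polynomial space for expected utility on any fixed compact wealth range. For CVaR, $\mathrm{OPT}$ can be computed exactly in polynomial space.*

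The theorem also limits what a structural description of optimal policies can achieve.

**Corollary 1 (No succinct optimal policies).** *Fix CVaR or a regular non-CARA expected utility. If every instance has an optimal policy computed by a circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{NP}^{\#\mathrm P}$.*

*Proof.* Guess the circuit and, for CVaR, the maximizer $t$ in (2). The resulting expectation is a sum of efficiently computable terms over prize vectors, so a $\#\mathrm P$ oracle evaluates it to the required precision. This decides the gap problems constructed in the proof of Theorem 1(b). ∎

### 3.2 Proof of Theorem 1

The hardness proof passes through an auxiliary risk-neutral problem.

**Definition 2 (Clocked search).** Box $i$ has a duration $d_i>0$, an independent finitely supported prize $Z_i\ge0$, and coefficients $a_i,b_i$. All data are rational. Opening the box costs $a_i+b_iD$, where $D$ is the total duration of the boxes opened earlier. This price may be negative. The payoff is the best prize found minus the prices paid. Let $J$ be the largest expected payoff of a policy that opens at least one box. The instance is *rising* if all $b_i\ge0$, and *falling* if all $b_i\le0$.

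**Lemma 1 (Clocked search is hard).** *Given a rising instance and rationals $K\ge0$ and $\eta>0$, it is PSPACE-hard to distinguish $J\ge K+\eta$ from $J\le K-\eta$. The same holds for falling instances with $K=0$. In both cases each prize takes at most three values.*

Call $v$ *admissible* if it satisfies the conditions on $u$ in Definition 1, except that it need only be nondecreasing. For smooth $w<y$ with $v'(w)>0$, define the *wealth effect*

$$\beta_v(w,y)=\frac{v'(w)-v'(y)}{v(y)-v(w)}+\frac{v''(w)}{v'(w)}. \tag{4}$$

It is an average of absolute risk aversion over $[w,y]$, minus absolute risk aversion at $w$.

**Lemma 2 (Embedding).** *Fix an admissible $v$, a constant $\nu>0$, and rational smooth points $w<y$ with $v'(w)>0$ and $\beta=\beta_v(w,y)\ne0$. Take a clocked instance that is rising if $\beta<0$ and falling if $\beta>0$. One can compute a rational $\lambda>0$ and, for each sufficiently small rational $\varepsilon>0$, a Pandora instance with initial wealth $w$ such that*

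$$G_v=\lambda\,v'(w)\,\varepsilon^4\,\big(J+O(\varepsilon)\big). \tag{5}$$

*The construction takes polynomial time. The prize $X_i$ lies in $[0,y-w]$ and takes at most two more values than $Z_i$. Moreover,*

$$c_i=\varepsilon^2d_i,\qquad \mathbb P(X_i>\varepsilon^3)=O(\varepsilon),\qquad \mathbb EX_i\le(1+\nu)c_i. \tag{6}$$

Both lemmas are proved in Section 3.3.

**Step 1: CARA preferences.** The linear case is Weitzman's theorem. For $\theta>0$, the left side of the index equation rises continuously from $0$ to $e^{\theta c_i}>1$ as $\sigma_i$ increases, so the index exists. Put $\hat X_i=X_i\wedge\sigma_i$ and $L_i=\exp(-\theta[(X_i-\sigma_i)_+-c_i])$. Let $\hat X_S$ be the maximum of zero and the $\hat X_i$ with $i\in S$. On every path,

$$Y-w\le \hat X_S+\sum_{i\in S}[(X_i-\sigma_i)_+-c_i].$$

Given the final history, the $L_i$ of unopened boxes are independent with mean one. Hence

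$$\mathbb Ee^{-\theta(Y-w)}\ge\mathbb E\Big[e^{-\theta\hat X_S}\prod_{i\in S}L_i\Big]=\mathbb E\Big[e^{-\theta\hat X_S}\prod_{i=1}^nL_i\Big]\ge\mathbb E\Big[e^{-\theta\hat X_{[n]}}\prod_{i=1}^nL_i\Big].$$

The right side does not depend on the policy. Under the index rule, only the last opened box can have $X_i>\sigma_i$, and in that event $\hat X_S=\sigma_i$. So the first inequality is an equality. Every unopened index is at most $\hat X_S$, so the second is an equality too. This proves (a).

**Step 2: Finding a wealth effect.** Let $v$ be admissible, and let $w$ be smooth with $v'(w)>0$. Suppose that $\beta_v(w,y)=0$ for all rational smooth $y>w$, and hence by continuity for all smooth $y>w$. With $\theta=-v''(w)/v'(w)$, this says that

$$v'(y)=v'(w)-\theta\,(v(y)-v(w))$$

outside a discrete set. Since $v$ is continuous, it solves this linear differential equation on all of $[w,\infty)$. It is therefore linear or exponential there.

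**Step 3: Expected utility.** Suppose that $\varphi\equiv1$ and the preference is not CARA. Applying Step 2 with $w$ approaching $\underline w$ shows that $\beta_u(w,y)\ne0$ for some rational smooth pair. Apply Lemma 2 to the hard instances of the matching kind from Lemma 1. For small $\varepsilon$, the quantity

$$\frac{\mathrm{OPT}-u(w)}{\lambda u'(w)\varepsilon^4}$$

is at least $K+\eta/2$ on yes-instances and at most $K$ on no-instances. This proves (b) for expected utility.

**Step 4: Rank dependence.** Suppose that $\varphi\not\equiv1$, so that $\varphi(1)<1\le\varphi(0)$. Fix rational smooth points $w<t$, and define

$$v(z)=\varphi(1)\,(u(z)-u(t))_+-\varphi(0)\,(u(z)-u(t))_-.$$

This plays the role of a local utility at the sure wealth $t$, in the spirit of Machina (1982). It is admissible and has a kink at $t$. By Step 2, $\beta_v(w,y)\neq0$ for some rational $y>w$ at which $v$ is smooth.

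Choose $\nu>0$ with $\varphi(1)(1+\nu)<1$. As in Step 3, we obtain an *inner instance* satisfying (6), together with rationals $K'$ and $\eta'>0$. It is PSPACE-hard to distinguish $\mathrm{OPT}_v\ge K'+\eta'$ from $\mathrm{OPT}_v\le K'-\eta'$ on these instances.

Now choose a much smaller $\delta>0$. Set the initial wealth to $w_0=t+\delta K'/u'(t)$, so that

$$u(w_0)=u(t)+\delta K'+O(\delta^2).$$

Add a box $0$ of cost $w_0-w$. It contains $t-w$ with probability $1-\delta$ and is otherwise empty. The deterministic policies that open a box fall into two groups.

*Policies that open box $0$ first and stop if it is full.* The final wealth is $t$ with probability $1-\delta$. Otherwise it is the final wealth $Y'$ of an arbitrary policy for the inner instance. Thus $Q_Y(p)<t$ only for $p\le\delta$, and $Q_Y(p)>t$ only for $p\ge1-\delta$. The endpoint conditions on $\varphi$ give

$$R(Y)=u(t)+\delta\,\mathbb Ev(Y')+O(\delta^2).$$

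The best gain in this group is therefore $\delta(\mathrm{OPT}_v-K')+O(\delta^2)$.

*All other policies that open a box.* By (3), replacing $\delta$ by zero changes the gain by $O(\delta)$. At $\delta=0$ the initial wealth is $t$, box $0$ exactly repays its cost, and the policy surely opens an inner box. Let $P$ be the best inner prize found, let $C$ be the inner cost paid, and put $U=P-C$. Then $Y\le t+U$. Concavity of $u$ gives

$$\frac{R(Y)-u(t)}{u'(t)}\le\int_0^1\varphi(p)\,Q_U(p)\,dp\le\varphi\big(1-\mathbb P(U>0)\big)\,\mathbb EU_+-\mathbb EU_-. \tag{7}$$

For the negative part we used Chebyshev's integral inequality, since $\varphi$ and $(Q_U)_-$ are both nonincreasing.

The decision to open a box is independent of its prize, so (6) gives $\mathbb EU_+\le\mathbb EP\le(1+\nu)\mathbb EC$. Outside an event of probability $O(\varepsilon)$, we have $P\le\varepsilon^3<C$. Hence $\mathbb P(U>0)=O(\varepsilon)$ and $\mathbb EU_-\ge\mathbb EC-O(\varepsilon^3)$. The right side of (7) is therefore at most

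$$-\big(1-\varphi(1)(1+\nu)\big)\,\mathbb EC+O(\varepsilon^3)=-\Omega(\varepsilon^2).$$

Take $\varepsilon$ small, and then $\delta$ small. Combining the two groups gives

$$G\ge\delta\eta'/2\ \text{ on yes-instances},\qquad G\le-\delta\eta'/2\ \text{ on no-instances}. \tag{8}$$

This completes (b).

**Step 5: Polynomial space.** Under expected utility, the state is the opened set together with the best prize. The Bellman recursion has depth $n$ and can be evaluated depth first with polynomially many bits. For CVaR, apply this recursion to the utility $z\wedge t$ in exact rational arithmetic. Then enumerate the attainable wealth levels $t$ in (2). This proves (c). ∎

### 3.3 Technical Lemmas on Clocked Search

Let $D(S)=\sum_{i\in S}d_i$. In a clocked instance with opened set $S$ and best prize $x$, the one-step gain of box $i$ is

$$g_i(S,x)=\mathbb E(Z_i-x)_+-a_i-b_iD(S).$$

We have $J=J(\emptyset,0)$, where $J([n],x)=0$ and

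$$J(S,x)=\max_{i\notin S}\Big\{g_i(S,x)+\mathbb E\big[J(S\cup\{i\},x\vee Z_i)_+\big]\Big\}. \tag{9}$$

**Lemma 3 (Stability).** *In (9), change each one-step gain by at most $\zeta$ and multiply each continuation term by a factor in $[1-\zeta,1]$, where $0\le\zeta\le1$. Then $J$ changes by at most $n\zeta(1+n\bar g)$, where $\bar g=\max|g_i(S,x)|$.*

*Proof.* The original continuation terms lie in $[0,n\bar g]$. Maxima, positive parts and expectations do not increase uniform errors. Each of the $n$ levels therefore adds at most $\zeta(1+n\bar g)$ to the error. ∎

*Proof of Lemma 1.* Given nonnegative integers $e_k,e'_k$ and an integer $T$ in binary, it is PSPACE-complete to decide whether

$$\forall\xi_1\,\exists\xi'_1\cdots\forall\xi_m\,\exists\xi'_m\in\{0,1\}:\qquad\sum_{k=1}^m(\xi_ke_k+\xi'_ke'_k)=T. \tag{10}$$

This is the subset-sum game of Fearnley and Jurdziński (2015, Lemma 2), who follow Travers (2006), after subtracting the smaller number in each of their pairs. Put

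$$B=\Big(1+|T|+\sum_k(e_k+e'_k)\Big)^2,\qquad W=4^mB.$$

*Step 1: A staged game.* There are $N=3m$ stages, and at each stage the player must open exactly one box from a menu. Box $i$ has a stage $k_i$, a weight $s_i$ and a fee $f_i$. A *blank* has zero prize, weight and fee. Round $k$ consists of three stages.

- Stage $3k-2$ offers only a *coin box*. Its prize is $kW$ or $0$ with equal probability, and its weight and fee are zero.
- Stage $3k-1$ offers a blank or a *retry box*. The retry box has the same prize law as the coin box, weight $e_k$ and fee $B$.
- Stage $3k$ offers a blank or an empty box of weight $e'_k$ and fee zero.

There are $n=5m$ boxes. The payoff is the best prize, minus the fees, minus the penalty $(s-T)^2$, where $s$ is the total weight opened. The penalty lies in $[0,B)$ for every set of boxes.

We claim that an optimal policy retries exactly when the coin box is empty. Suppose that it retries after a full coin box. It could instead take the blank, privately simulate the retry, and continue as before. The best prize is unchanged, the fee $B$ is saved, and the penalty rises by less than $B$.

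Suppose next that it takes the blank after an empty coin box. It could instead retry, ignore the result, and continue as before. Fee and penalty rise by less than $2B$ in total. With probability at least $2\cdot4^{-m}$, the retry box is full and all boxes of later rounds are empty. On this event the best prize rises by at least $W$, so its expectation rises by at least $2B$. Both changes are strict improvements, which proves the claim.

For every policy that retries in this way, the expected best prize minus fees equals

$$V_0=\sum_{k=1}^m\tfrac34\,4^{-(m-k)}\,kW-\tfrac12mB.$$

The retry indicators $\xi_k$ are independent fair bits. If (10) is true, the penalty can be made zero, and the game has value $V_0$. If (10) is false, condition on the contents of all retry boxes. The policy becomes a strategy for the existential player, so it misses $T$ for at least one sequence $\xi$. The value is then at most $V_0-2^{-m}$.

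*Step 2: Rising prices enforce the stages.* Put $M=mW+(m+1)B+3$. For a large integer $L$, let $d_i=L+s_i$ and $D^*=NL+T$. Keep the prizes, and give box $i$ the price

$$f_i+(D+d_i-D^*)^2-(D-D^*)^2+Mk_i\,(k_i-2-2D/L).$$

This is affine in $D$. Its slope $2d_i-2Mk_i/L$ is positive for large $L$.

Consider a run that opens $i_1,\dots,i_r$, with total weight $s$. Just before the $j$th opening, $D$ equals $(j-1)L$ plus the weight opened so far. The last term of the price is then $M[(k_{i_j}-j)^2-j^2]$, minus a nonnegative term of order $O(1/L)$. Let $K_0=(D^*)^2+M\sum_{j\le N}j^2$. Summing the prices gives

$$\begin{aligned}\text{payoff}-K_0={}&\text{best prize}-\text{fees}-\big((r-N)L+s-T\big)^2-M\sum_{j\le r}(k_{i_j}-j)^2\\&+M\Big(\sum_{j\le r}j^2-\sum_{j\le N}j^2\Big)+\mathrm{err},\end{aligned} \tag{11}$$

where $0\le\mathrm{err}\le2MnN\sqrt B/L$. Choose $L$ so that $\mathrm{err}\le2^{-m-2}$, $L\ge2\sqrt B$ and $L^2/4\ge M(n^3+1)$.

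Call the run *legal* if $r=N$ and $k_{i_j}=j$ for all $j$. There are three cases.

- For a legal run, (11) is the payoff of the staged game plus $\mathrm{err}$. It is at least $-(m+1)B$.
- For an illegal run with $r=N$, (11) is at most $mW-M+1=-(m+1)B-2$.
- For $r\ne N$, (11) is at most $mW-L^2/4+Mn^3+1\le-(m+1)B-2$.

Thus every legal run beats every illegal run by at least $2$, whatever the prizes. Every legal prefix has a legal completion, so optimal policies produce only legal runs. The empty run is illegal and pays zero, so $J\ge2$. By Step 1, the rising case holds with $\eta=2^{-m-2}$ and $K=K_0+V_0-\eta$. This $K$ is positive because $2\le J\le K_0+V_0+\eta$.

*Step 3: Falling prices simulate rising prices.* Start from the rising instance just built. Let $\bar z$ be its largest prize and let $\bar D=\sum_id_i$. For large $\Lambda$, put

$$V=2(\Lambda\bar D+\bar z),\qquad q_i=b_i/\Lambda.$$

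The new box $i$ keeps its duration. It contains $V$ with probability $q_i$, and otherwise contains $2Z_i$. Its price is the constant

$$a'_i=\Lambda d_i+q_iV+a_i-b_id_i.$$

Add an *anchor* of duration $1$ and price $\Lambda(\bar D-D)$, which contains $V$ or $0$ with equal probability. This instance is falling.

For large $\Lambda$ all prices are nonnegative, so it is optimal to stop once $V$ is found. It is also optimal to stop once the anchor has been opened, because every remaining one-step gain is at most $q_iV+2\bar z-a'_i<0$.

Consider any other state, with best prize $2x$ and elapsed duration $D$. Apart from prices already paid, opening the anchor and stopping yields

$$F(x,D)=V/2+x-\Lambda(\bar D-D)=\bar z+x+\Lambda D\ge2x.$$

We may therefore treat $F$ as the payoff for stopping. Relative to $F$, the one-step gain of box $i$ is

$$q_iV+(1-q_i)\,\mathbb EF(x\vee Z_i,D+d_i)-a'_i-F(x,D)=\mathbb E(Z_i-x)_+-a_i-b_iD+O(1/\Lambda).$$

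Search can usefully continue only if $V$ is not found, which has probability $1-q_i$. By Lemma 3, the new instance has optimal value $\bar z+J+O(1/\Lambda)$. For large $\Lambda$, this value is at least $K_1+\eta/2$ or at most $K_1-\eta/2$, where $K_1=\bar z+K$.

*Step 4: Moving the threshold to zero.* Lower every slope by a small $\tau>0$, so that the value changes by at most $\eta/4$. For a large $\Gamma$, replace every price $a+bD$ by $a+b(D-\Gamma)$. Then add an empty *entry box* of duration $\Gamma$ and constant price $K_1$.

Opening the entry box first restores the previous instance at cost $K_1$. Opening another box first costs at least $\tau\Gamma-O(1)$, and all later prices are bounded below independently of $\Gamma$. For large $\Gamma$, the resulting falling instance has $J\ge\eta/4$ if (10) is true, and $J\le-\eta/4$ if it is false. ∎

*Proof of Lemma 2.* Translate and rescale so that $w=0$, $v(0)=0$ and $v'(0)=1$. Let $H$ be the translated value of $y$. Put $\Delta=v(H)>0$ and $\kappa=v''(0)$, so that

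$$\beta=\kappa+\frac{1-v'(H)}{\Delta}.$$

Multiplying all $a_i$, $b_i$ and $Z_i$ by $\lambda>0$ multiplies $J$ by $\lambda$. Choose $\lambda$ so that, after this scaling,

$$\mu_i:=-\frac{b_i}{\beta d_i}\le\min\Big\{\frac12,\frac{\nu\Delta}{2H}\Big\}.$$

The sign assumption gives $\mu_i\ge0$.

*Step 1: The boxes.* Box $i$ costs $c_i=\varepsilon^2d_i$. It contains $H$ with probability $p_i=\mu_ic_i/\Delta$, contains $\varepsilon$ with probability $r_i$, and otherwise contains $\varepsilon^4Z_i$. To choose $r_i$, define

$$h_i(C)=p_iv(H-C-c_i)+r_iv(\varepsilon-C-c_i)+(1-p_i-r_i)v(-C-c_i)-v(-C),$$

and solve the linear equation $h_i(0)=-\varepsilon^4a_i$. This gives

$$r_i=\frac{(1-\mu_i)c_i+O(\varepsilon^4)}{v(\varepsilon-c_i)-v(-c_i)}=(1-\mu_i)d_i\varepsilon+O(\varepsilon^2).$$

For small $\varepsilon$ these are valid probabilities. Also $\mathbb EX_i=(1-\mu_i+\mu_iH/\Delta)c_i+O(\varepsilon^3)$, so (6) holds.

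*Step 2: The effect of past spending.* For $C=O(\varepsilon^2)$, Taylor expansion gives

$$\begin{aligned}h_i'(C)&=\kappa c_i+p_i(1-v'(H))-\kappa r_i\varepsilon+O(\varepsilon^3)\\&=\mu_i\beta c_i+O(\varepsilon^3)\\&=-\varepsilon^2b_i+O(\varepsilon^3).\end{aligned}$$

Hence $h_i(\varepsilon^2D)=-\varepsilon^4(a_i+b_iD)+O(\varepsilon^5)$.

Suppose that the opened set is $S$ and neither $\varepsilon$ nor $H$ has been found. Write the best prize as $\varepsilon^4x$. On the relevant range $v'=1+O(\varepsilon^2)$, and $p_i+r_i=O(\varepsilon)$. The one-step gain of box $i$ is therefore

$$h_i(\varepsilon^2D(S))+\varepsilon^4\,\mathbb E(Z_i-x)_++O(\varepsilon^5)=\varepsilon^4\big(g_i(S,x)+O(\varepsilon)\big). \tag{12}$$

*Step 3: The two added prizes end the search.* With $H$ in hand, no box can improve the prize. With best prize $\varepsilon$ and past spending $C$, the one-step gain of box $i$ is

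$$p_i\big[v(H-C-c_i)-v(\varepsilon-C-c_i)\big]+v(\varepsilon-C-c_i)-v(\varepsilon-C)=-(1-\mu_i)c_i+O(\varepsilon^3)<0.$$

So once either prize is found, no later one-step gain is positive, and stopping is optimal.

By (12), the optimal gains in the remaining states, divided by $\varepsilon^4$, satisfy (9) with one-step errors $O(\varepsilon)$ and continuation factors $1-p_i-r_i$. Lemma 3 gives (5) once the normalizations are undone. ∎

## 4 Approximate Risk-Averse Search

**Setup and results.** A natural response to Theorem 1 is to ask for a fraction of the optimal gain $\mathrm{OPT}-u(w)$. For CVaR with $w=0$, this is the usual approximation ratio. Section 4.1 shows that, unless P = NP, no positive fraction can be secured efficiently under any regular non-CARA preference. Section 4.2 gives an additive guarantee for CVaR with bounded prizes.

### 4.1 Deciding Whether to Search

**Theorem 2 (The first decision is hard).** *For every regular non-CARA preference, it is NP-hard to distinguish $G>0$ from $G<0$. It is PSPACE-hard if $\varphi\not\equiv1$, or if $\beta_u(w,y)>0$ for some smooth $w<y$. In particular, deciding whether $G>0$ is PSPACE-complete for CVaR.*

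*Proof.* For $\varphi\not\equiv1$, hardness is (8). Membership for CVaR is Theorem 1(c). Now assume $\varphi\equiv1$. If $\beta_u(w,y)>0$ for some smooth pair, the pair can be taken rational by continuity. Lemma 2 and the falling case of Lemma 1 then give the claim. It remains to treat the case in which $\beta_u\le0$ for all smooth pairs.

*Step 1: A second wealth effect.* Let $A=-u''/u'$, and define

$$\gamma(w,y)=A(w)-\frac{u'(w)}{u(y)-u(w)}.$$

We claim that $\gamma>0$ for some smooth pair. Otherwise all smooth $w<y$ satisfy

$$\frac{u'(w)-u'(y)}{u(y)-u(w)}\le A(w)\le\frac{u'(w)}{u(y)-u(w)}. \tag{13}$$

By concavity, the two outer terms differ by at most $1/(y-w)$. Letting $y\to\infty$ gives $A=\chi$ at smooth points, where $\chi=u'/(u(\infty)-u)$, and $\chi=0$ if $u$ is unbounded above. Thus $A$ is locally bounded. The left inequality of (13) then excludes kinks, so $u'$ is continuous.

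If $u$ is unbounded above, it is therefore linear. Otherwise $\chi$ is continuous and $\chi'=\chi(\chi-A)=0$ at smooth points, so $u$ is exponential. Both cases are CARA, which proves the claim.

Fix a rational smooth pair with $\gamma>0$. Put $v(z)=(u(w+z)-u(w))/u'(w)$, $H=y-w$ and $\Delta=v(H)$. Then $\beta:=\beta_u(w,y)=-\gamma-v'(H)/\Delta<0$. The function $v'(z)-(\Delta-v(z))/\Delta$ vanishes at zero, where its derivative is $-\gamma$. So we can fix a small rational $\ell>0$, with $v$ smooth at $-\ell$, such that

$$\nu:=v'(-\ell)-\frac{\Delta-v(-\ell)}{\Delta}>0.$$

*Step 2: A subset-sum instance.* Take positive integers $d_1,\dots,d_n,T$. The initial wealth is $w-\ell+\varepsilon$. Box $0$ costs $\varepsilon$ and contains $\ell$ with probability $p_0$. Box $i\ge1$ costs $c_i=\varepsilon d_i$ and contains $\ell+H$ with probability $p_i$. Otherwise the boxes are empty.

Suppose that the best prize is $\ell$ and that $C$ has been spent on boxes other than $0$. In units of $v$, the one-step gain of box $i$ is

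$$h_i(C)=p_iv(H-C-c_i)+(1-p_i)v(-C-c_i)-v(-C).$$

Choose $p_i$ so that $h_i(0)=\frac\beta2\varepsilon^2(d_i^2-2d_iT)$. Then $p_i=c_i/\Delta+O(\varepsilon^2)$ and $h_i'(C)=\beta c_i+O(\varepsilon^2)$. Hence

$$h_i(\varepsilon D)=\tfrac\beta2\varepsilon^2\big[(D+d_i-T)^2-(D-T)^2\big]+O(\varepsilon^3).$$

Finding $\ell+H$ ends the search and has probability $O(\varepsilon)$. By telescoping, the optimal further gain after opening box $0$ first and finding it full is

$$G_1=\tfrac{|\beta|}2\varepsilon^2\Big(T^2-\min_{S\subseteq[n]}(D(S)-T)^2\Big)+O(\varepsilon^3).$$

Put $K=\frac{|\beta|}2\varepsilon^2(T^2-\frac12)$. For small $\varepsilon$, we have $G_1-K=\Omega(\varepsilon^2)$ if some subset sums to $T$, and $K-G_1=\Omega(\varepsilon^2)$ otherwise.

*Step 3: Box $0$ must come first.* Set

$$p_0=\frac{v(\varepsilon-\ell)-v(-\ell)}{K-v(-\ell)}=\Theta(\varepsilon).$$

The initial one-step gain of box $0$ is then $-p_0K$. While the best prize is zero, past spending changes this gain by only $O(\varepsilon^2)$. Together with Step 2, this bounds every one-step gain in every state from above by $O(\varepsilon^2)$.

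While the best prize is zero, however, box $i\ge1$ has one-step gain $-\nu c_i+O(\varepsilon^2)$. Opening it in such a state loses $\Omega(\varepsilon)$ under every continuation. The best nonempty policy therefore opens box $0$ and continues only if it is full. Consequently

$$G=u'(w)\,p_0\,(G_1-K),$$

and the sign of $G$ decides Subset Sum. ∎

**Corollary 2 (No multiplicative guarantee).** *Fix a regular non-CARA preference. Unless P = NP, no deterministic polynomial-time policy always obtains at least a positive fraction of the optimal gain, even if that fraction may depend on the instance. For CVaR, such a policy would imply P = PSPACE.*

*Proof.* The policy must open a box when $G>0$ and must stop at once when $G<0$. ∎

**Remark 2 (Source of the hardness).** In all three constructions, one inspection can make others worthwhile. Under CVaR, spending raises the cap on prizes and so improves boxes with a large upside. When $\gamma>0$, a modest prize makes the searcher willing to take a gamble that she had refused. Logarithmic utility belongs to this last case. There, computing the value is PSPACE-hard, but we have proved only NP-hardness for the sign of $G$.

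### 4.2 An Additive Guarantee for CVaR under Bounded Prizes

We use the following special case of Fu, Li and Xu (2018, Theorem 1.1). Consider a finite-horizon dynamic program whose state lies in an ordered set of constant size and never decreases. Each action can be used at most once and has independent randomness. The only reward is a nonnegative function of the final state. Then, for each fixed $\varepsilon'>0$, one can find in polynomial time a policy whose loss from optimality is at most $\varepsilon'$ times the largest reward. Stopping is modeled by actions that have no effect.

**Theorem 3 (Additive approximability).** *Fix a rational $\alpha\in(0,1)$, and consider $\operatorname{CVaR}_\alpha$ with prizes in $[0,1]$.*

*(a) For each fixed $\varepsilon>0$, a randomized policy of value at least $\mathrm{OPT}-\varepsilon$ can be computed in polynomial time.*

*(b) Unless P = NP, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even if each prize takes two values.*

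*Proof.* By translation, assume $w=0$. Define

$$\Psi(t)=\max_{\text{policies}}\mathbb E[Y\wedge t]-(1-\alpha)t.$$

By (2), $\alpha\,\mathrm{OPT}=\max_t\Psi(t)$. The function $\Psi$ is $1$-Lipschitz. It is negative for $t<0$, zero at $t=0$, and decreasing for $t>1$. Its maximum is therefore attained in $[0,1]$.

*Step 1: A rounded program.* Discard boxes with $c_i>1$, since stopping is always better than opening one. Fix a large integer $k$, and use the grid of mesh $k^{-3}$. Round prizes down to the grid. When box $i$ is opened, round its cost randomly to a neighboring grid point, preserving the mean. The rounded cost has variance at most $k^{-3}c_i$. For any policy, the true and rounded total costs then satisfy

$$\mathbb E\tilde C=\mathbb EC,\qquad\mathbb E|\tilde C-C|\le\sqrt{k^{-3}\,\mathbb EC}, \tag{14}$$

because the rounding errors are martingale differences.

The state is $(t,\tilde C,\tilde x)$, ordered lexicographically, where $\tilde x$ is the best rounded prize. It is frozen once $\tilde C\ge k$, so $\tilde C\le k+1$ always. The final reward is

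$$(\tilde x-\tilde C)\wedge t-(1-\alpha)t+k+2\in[0,k+3].$$

The process starts in an extra lowest state of reward zero, in which boxes have no effect. For each grid point $t\in[0,1]$, one extra action moves this state to $(t,0,0)$ and has no effect elsewhere. The cited theorem solves this program within $1/k$.

*Step 2: The rounding error.* For $t\in[0,1]$, a policy attaining $\Psi(t)$ has $\mathbb E[Y\wedge t]\ge0$, and hence $\mathbb EC\le1$. Run it in the rounded program. It may consult the unrounded prizes, since extra information about the past cannot raise the optimal value of a Markov decision process. Freezing occurs with probability at most $1/k$ and loses at most $1$. With (14), the total loss is $O(1/k)$.

Conversely, implement a policy for the rounded program by simulating the rounding and stopping when the state freezes. Then $\mathbb EC\le k+1$, so (14) again bounds the loss by $O(1/k)$. By (2), the computed policy has CVaR at least $\mathrm{OPT}-O(1/(\alpha k))$, with an absolute constant. This proves (a).

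*Step 3: No fully polynomial scheme.* Consider jobs with integer lengths $\tau_j\ge1$, weights $\omega_j\ge1$ and due dates $e_j\ge0$. Let $C_j$ denote completion times on one machine. Minimizing the weighted tardiness $\sum_j\omega_j(C_j-e_j)_+$ is NP-hard even when all data are polynomially bounded (Lawler, 1977; Lenstra, Rinnooy Kan and Brucker, 1977).

For small $\zeta>0$, let box $j$ cost $\zeta^2\tau_j$ and contain $\frac12+\zeta^2e_j$ with probability $\zeta\omega_j$. Add a free box $0$ that contains $\frac12$ with probability $1-\alpha/2$. Otherwise the boxes are empty.

For $t\le\frac12$, some policy attaining $\Psi(t)$ opens box $0$ first and stops if it is full. This policy has $\mathbb P(Y\ge\frac12)\ge1-\alpha$, so $\Psi(t)\le\Psi(\frac12)$. Every policy has $\mathbb P(Y>\frac12)\le\zeta\sum_j\omega_j\le1-\alpha$, so $\Psi(t)\le\Psi(\frac12)$ also for $t>\frac12$. Therefore $\mathrm{OPT}=(1-s^*)/2$, where $s^*$ is the least expected shortfall $\mathbb E(\frac12-Y)_+$ once box $0$ is found empty.

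Before a prize is found, opening any box reduces the expected shortfall, by $\zeta\omega_j/2-O(\zeta^2)$. After a prize is found, the shortfall is $O(\zeta^2)$. If it is zero, nothing can be gained. If it is positive, another box raises its expectation by at least $\zeta^2-O(\zeta^3)$. An optimal policy thus opens the boxes in some order until the first success, and

$$s^*=\Big(\tfrac12+\zeta^2\sum_j\tau_j\Big)\prod_j(1-\zeta\omega_j)+\zeta^3\min_{\text{orders}}\sum_j\omega_j(C_j-e_j)_++O(\zeta^4).$$

Giving box $0$ the positive cost $\zeta^4$ changes $\mathrm{OPT}$ by at most $\zeta^4$. All constants in this step are polynomially bounded, so $1/\zeta$ can be taken polynomial. An estimate of $\mathrm{OPT}$ within $\zeta^3/8$ then determines the minimum weighted tardiness. This proves (b). ∎

## References

Amanatidis, G., Berger, B., Ezra, T., Feldman, M., Fusco, F., Reiffenhäuser, R., and Tsikiridis, A. (2024). Pandora's box problem with time constraints. arXiv:2407.15261.

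Bäuerle, N., and Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research* 74.

Berger, B., Ezra, T., Feldman, M., and Fusco, F. (2023). Pandora's problem with combinatorial cost. *EC*. arXiv:2303.01078.

Beyhaghi, H., and Cai, L. (2023). Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. *STOC*. arXiv:2212.01524.

Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

Denardo, E. V., Park, H., and Rothblum, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research* 32.

Fearnley, J., and Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243. Numbering follows arXiv:1302.3109.

Fu, Hao, Li, Jian, and Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. *ICALP*. arXiv:1805.07742.

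Fu, Hu, Li, Jiawei, and Liu, D. (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*. arXiv:2207.09545.

Haase, C., and Kiefer, S. (2015). The odds of staying on budget. *ICALP*.

Ji, J. (2026). Risk of bad tails: CVaR-aware Pandora's box and prophet inequalities. arXiv:2605.19181.

Kleinberg, R., Waggoner, B., and Weyl, E. G. (2016). Descending price optimally coordinates search. *EC*.

Kupper, M., and Schachermayer, W. (2009). Representation results for law invariant time consistent functions. *Mathematics and Financial Economics* 2.

Lawler, E. L. (1977). A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics* 1.

Lenstra, J. K., Rinnooy Kan, A. H. G., and Brucker, P. (1977). Complexity of machine scheduling problems. *Annals of Discrete Mathematics* 1.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50.

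Marthe, A., Garivier, A., and Vernade, C. (2023). Beyond average return in Markov decision processes. *NeurIPS*.

Olszewski, W., and Weber, R. (2015). A more general Pandora rule? *Journal of Economic Theory* 160.

Quiggin, J. (1982). A theory of anticipated utility. *Journal of Economic Behavior and Organization* 3.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Travers, S. (2006). The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science* 369.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* 47.
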